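# ANNEALING ADAPTIVE SEARCH AT CONSTANT COST PER ITERATION FOR OBJECTIVES COMPARABLE TO SEMIALGEBRAIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealing Adaptive Search (AAS) draws its iterates from Boltzmann distributions, and it is regarded as an idealization because these draws become expensive as the temperature $T$ falls. We show that their cost need not grow when the optimality gap, capped at one, lies within constant factors of a semialgebraic function with full-dimensional sublevel sets. Such an objective may be multimodal, degenerate and discontinuous. A parameter-free algorithm uses $O(\log(1/T))$ evaluations to build a surrogate density that dominates the Boltzmann density up to a factor independent of $T$. Given a finite string of integers that depends on the objective but not on $T$, we also obtain exact samples, so that AAS with geometric cooling runs at bounded expected cost per iteration. All constants depend on the objective and the dimension. The logarithmic order is optimal, and the surrogate result fails if "semialgebraic" is replaced by "real analytic."

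## 1 INTRODUCTION

Much of the theory of random search rests on two ideal algorithms. Pure adaptive search (Zabinsky and Smith 1992) draws each iterate uniformly from the set of improving solutions. AAS (Romeijn and Smith 1994) draws it from a Boltzmann distribution whose temperature $T$ decreases. On Lipschitz problems in $n$ variables, both reach accuracy $\varepsilon$ after $O(n\log(1/\varepsilon))$ improving iterations on average. These bounds leave out the cost of a draw, and realizing them has long been a goal of the field (cf. Baritompa et al. 1995).

Hu and Hu (2010, 2011) proposed Model-based Annealing Random Search (MARS), which replaces each Boltzmann distribution by a tractable surrogate learned from function values. When the optimal value is positive, the convergence theorem in Hu and Hu (2010) requires a sample size exponential in $1/T$, and their rate result needs a positive limiting temperature. Their idea raises a basic question. *Can a learned surrogate remain uniformly close to the Boltzmann distribution as $T\to0$, at a bounded cost for each halving of $T$?* Normal surrogates cannot, even for a polynomial in two variables (Section 5).

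The positive results known to us need shape or smoothness conditions. Markov chains implement annealing efficiently for convex problems (Kalai and Vempala 2006). Laplace approximations remain good proposals at a smooth, nondegenerate optimum (Schillings, Sprungk, and Wacker 2020). Reusable rejection envelopes can be learned for univariate shape-constrained distributions (Gilks and Wild 1992, Chewi et al. 2022). Over general smoothness classes, the worst-case cost is a power of $1/T$ (Holzmüller and Bach 2023). Even for optimization alone, the guarantees for partition methods are only polynomial once the near-optimality dimension is positive (Bartlett, Gabillon, and Valko 2019).

In this paper we answer the question affirmatively when the capped optimality gap is within constant factors of a semialgebraic function with full-dimensional sublevel sets. The unknown factor may be an arbitrary measurable function, so the objective cannot be recovered by interpolation. Our method, Algebraic Model Annealing Search (AMAS), maintains a mixture of a bounded number of easily sampled densities. Without any tuning, a combination of AMAS runs keeps the density ratio bounded. With suitable integer parameters, a single run samples exactly. The constants depend on the objective, and their exponential growth with $n$ is unavoidable.

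The main idea is to reduce sampling to a second optimization problem. We search for a tuple of points whose values confine the unknown model parameter to a set of the smallest possible dimension. No further observation can lower that dimension, and this forces a short list of models to account for every near-optimal point, including points in valleys that were never visited.

Several ingredients are borrowed. Sets of consistent models are the version spaces of Mitchell (1982). Resolution of singularities is a standard tool for Boltzmann integrals (Watanabe 2009), and Plaumann and Scheiderer (2012) use it to characterize bounded polynomials by orders along divisors. Our search routine draws on zeros of random polynomials (Edelman and Kostlan 1995) and on approximate Fekete points (Bos et al. 2010).

Section 2 describes AMAS. Section 3 states and proves the main results, using a convergence theorem established in Section 4. Section 5 gives examples and lower bounds, and Section 6 concludes.

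## 2 THE AMAS ALGORITHM

We wish to maximize a measurable function $H$ over $\mathbb X\subseteq Q=[0,1]^n$. The region need not be known: an evaluation outside $\mathbb X$ returns $-\infty$. We assume that $H^*=\sup H$ is finite and write

$$\Delta(x)=\min\{H^*-H(x),1\},\qquad g_T(x)=\frac{e^{H(x)/T}}{\int_Q e^{H(y)/T}dy}.$$

For $F:Q\to[0,1]$, let $Z_F(T)=\int_Q e^{-F/T}dx$ and $\mathcal S(F)=\{(x,t):x\in Q,\ F(x)<t<2\}$.

We use maximum norms and axis-parallel cubes. The letter $C$ denotes constants that may change from line to line but never depend on a temperature, level or iteration. We write $a\asymp b$ if $a/C\le b\le Ca$. An *operation* is an arithmetic operation or comparison of real numbers, an exponential, a logarithm, a uniform random draw, or the computation of the real roots of a polynomial of bounded degree.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We say "over $\mathbb Q$" when the coefficients are rational. We use the following standard facts (Bochnak, Coste, and Roy 1998).

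**F1.** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Both statements hold over $\mathbb Q$. By cell decomposition, a fixed function that is semialgebraic over $\mathbb Q$ can be evaluated in a bounded number of operations.

**F2.** A continuous semialgebraic function on a compact set is Hölder continuous.

**F3.** The members of a semialgebraic family meet each line in a bounded number of intervals.

For a family of subsets of a fixed cube, F3 shows that dilating or eroding by a coordinate segment of length $r\le1$ changes volume by at most $Cr$. The resulting sets again form a semialgebraic family, so we may treat the coordinates in turn. Thus passing to an $r$-neighborhood adds at most $Cr$ to the volume, and a member that contains no closed cube of side $r$ has volume at most $Cr$. We regard these consequences as part of F3.

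**Definition 1.** *A model consists of a continuous function $(\theta,x)\mapsto f_\theta(x)\in[0,1]$ on $\Theta\times Q$, where $\Theta=[0,1]^p$, and finitely many maps $(\theta,u)\mapsto\pi_{b,\theta}(u)$, all semialgebraic over $\mathbb Q$. It also specifies an integer $C_0\ge1$ and vectors $a_b,h_b$ of nonnegative integers, with some $a_b\neq0$. For every $\theta$, each $\pi_{b,\theta}$ must be a $C^1$ diffeomorphism from $(0,1)^{n+1}$ onto a subset of $\mathcal S(f_\theta)$, the union of the images must be dense in $\mathcal S(f_\theta)$, and*

$$t\circ\pi_{b,\theta}(u)\ge u^{a_b}/C_0,\qquad|\det D\pi_{b,\theta}(u)|\le C_0u^{h_b}.\tag{1}$$

When $a_b\ne0$, let $\beta_b=\min\{(h_{b,i}+1)/a_{b,i}:a_{b,i}>0\}$, and let $I_b$ be the set of minimizing indices. Put

$$\zeta(T)=\sum_{b:\,a_b\ne0}T^{\beta_b-1}\big(1+\ln(1/T)\big)^{|I_b|-1}\quad(T\le1),\tag{2}$$

and $\zeta(T)=\zeta(1)$ for $T>1$. Note that $\zeta(RT)\asymp\zeta(T)$ for each fixed $R>0$.

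The next lemma shows that models are easy to sample. Densities in it may have total mass below one, and *thinning* means discarding a point with a computed probability.

**Lemma 1.** *(a) For any such exponents, $\sum_b\int_{[0,1]^{n+1}}u^{h_b}e^{-u^{a_b}/T}du\asymp T\zeta(T)$ for $T\le1$.*

*(b) For each model there are an integer $C_1$ and a procedure with a bounded number of operations that, given $\theta$ and $T>0$, either fails or returns a point, with density $e^{-f_\theta(x)/T}/(C_1\zeta(T))$. In particular, $Z_{f_\theta}\le C_1\zeta$.*

**Proof.** Fix $b$ with $a_b\ne0$, drop the index, and let $\omega=\ln(1/T)\ge0$. Put $z_i=-\ln u_i$, choose $i_0\in I$, and replace $z_{i_0}$ by $y=a\cdot z-\omega$. The measure $u^he^{-u^a/T}du$ then has density

$$a_{i_0}^{-1}T^\beta e^{-\beta y-e^{-y}}\prod_{i\notin I}e^{-(h_i+1-\beta a_i)z_i}$$

on the region where $z_i\ge0$ and $\sum_{i\ne i_0}a_iz_i\le y+\omega$. Restrict to $y\in[1,2]$, to $z_i\le1/C$ for $i\notin I$, and to $z_i\le(1+\omega)/C$ for $i\in I\setminus\{i_0\}$. This shows that the mass is at least $T^\beta(1+\omega)^{|I|-1}/C$.

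For the upper bound, draw $y$ with density proportional to $e^{-\beta|y|/2}$. Draw $z_i$ exponentially with rate $h_i+1-\beta a_i>0$ for $i\notin I$, and uniformly from $[0,(1+\omega)(1+|y|)]$ for $i\in I\setminus\{i_0\}$. The displayed density is at most $CT^\beta(1+\omega)^{|I|-1}$ times this proposal density. A term with $a_b=0$ is at most $e^{-1/T}$ times the uniform density. This proves (a). It also shows that thinning yields, for each $b$, a point with density $u^{h_b}e^{-u^{a_b}/T}/(CT\zeta(T))$.

For (b), first let $C_0T\le1$. Choose $b$ uniformly, draw $u$ as above at temperature $C_0T$, and put $(x,t)=\pi_{b,\theta}(u)$. The density of $(x,t)$ is computable by F1. By (1), it is at least $e^{-t/T}/(CT\zeta(T))$ almost everywhere on $\mathcal S(f_\theta)$. Thin it to $e^{-f_\theta(x)/T}/(C_1T\zeta(T))$ on the slab $f_\theta(x)<t<f_\theta(x)+T$, and return $x$. If $C_0T>1$, thin a uniform point of $Q$. □

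AMAS uses the following routine, which can be run on a unit cube of any dimension $n$. Let $\Gamma(x)$ be the column of the $D=\binom{n+k}{k}$ monomials of degree at most $k$. For a population $Y$ of $D$ points, let $\Gamma(Y)$ be the matrix with columns $\Gamma(y)$, $y\in Y$. A root of a system is *nonsingular* if the Jacobian there is invertible.

**Root Search**

**Step 0:** Specify integers $k,N\ge1$, a rational level $t=t_0>0$, and an acceptance rule. Start from the lattice $Y=\{i/k:i\in\mathbb Z_{\ge0}^n,\ \sum_li_l\le k\}$, for which $\Gamma(Y)$ is invertible.

**Step 1:** Let $\Lambda$ consist of the nonsingular roots in the cube of all systems $G\,\Gamma(Y)^{-1}\Gamma(x)=0$, where $G$ ranges over the $n\times D$ matrices with entries in $N^{-1}\mathbb Z\cap[-N,N]$.

**Step 2:** Apply the acceptance rule at level $t$ to $\Lambda$. Replace $Y$ by $D$ accepted points that maximize $|\det\Gamma(Y)|$. Halt if no choice gives a nonzero determinant.

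**Step 3:** Halve $t$ and go to Step 1.

By Bézout's theorem, each system contributes at most $k^n$ candidates, so $|\Lambda|$ is bounded.

We next measure how much a set of observations says about $\theta$. For points $\mathbf x=(x_1,\dots,x_\ell)$ and nonnegative values $\mathbf v=(v_1,\dots,v_\ell)$, let

$$A(\mathbf x,\mathbf v,r)=\{\theta\in\Theta:\ r f_\theta(x_i)\le v_i\text{ for all }i\}.$$

For $0\le d\le p$, let $\rho_d(\mathbf x,\mathbf v)$ be the largest $r\in[0,1]$ such that the projection of $A(\mathbf x,\mathbf v,r)$ onto some $d$ coordinates contains a closed cube of side $r$. For $d=0$ the condition means that $A$ is nonempty, and we set $\rho_{p+1}=0$. A small value of $\rho_{d+1}$ says that the data confine $\theta$ to a set that is nearly of dimension at most $d$.

The defining condition persists when $r$ decreases. It is closed in $(\mathbf x,\mathbf v,r)$, because $\Theta$ is compact and $f$ is continuous. Hence $\rho_d$ is well defined and upper semicontinuous. It is also semialgebraic over $\mathbb Q$ and nondecreasing in $\mathbf v$. Since $A(\mathbf x,K\mathbf v,r)=A(\mathbf x,\mathbf v,r/K)$, we have

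$$\rho_d(\mathbf x,K\mathbf v)\le K\rho_d(\mathbf x,\mathbf v)\qquad(K\ge1).\tag{3}$$

AMAS runs two root searches, with integer parameters $K,d,\ell,m$.

The *first search* runs on $Q$. At level $t$ it accepts $x$ if $H(x)\ge\max_\Lambda H-Kt$. It reports $\bar H=\max_\Lambda H+Kt$, an estimate of $H^*$ with *tolerance* $Kt$.

The *second search* runs on $Q^\ell\times[0,1]$. At level $r$ it advances the first search until the tolerance is at most $r^m$. For each candidate $(\mathbf x,s)$ it computes $v_i=\min\{\bar H-H(x_i),1\}+s$, and it accepts the candidate if

$$s\ge r^m\quad\text{and}\quad\rho_{d+1}(\mathbf x,\mathbf v)<Kr.\tag{4}$$

**Algebraic Model Annealing Search (AMAS)**

**Step 0:** Specify a *parameter string*: a model, the constants of Lemma 1, the parameters of both searches, an integer $0\le d\le p$, and positive integers $K,\ell,m,\mu,L,1/c$. Set the stage counter $j=1$.

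**Step 1:** Advance the second search until it has completed a level $r$ with $Kr\le2^{-\mu j}$. Take $(\mathbf x,\mathbf v)$ from a candidate accepted at that level.

**Step 2:** By a fixed semialgebraic selection, choose $\theta_1,\dots,\theta_L$ such that, for all $x\in Q$ and $v\ge0$,

$$\rho_d\big((\mathbf x,x),(\mathbf v,v)\big)\ge c\ \Longrightarrow\ c\min_l f_{\theta_l}(x)\le v+2^{-j}.\tag{5}$$

The surrogate at temperature $T$ is the density $q_{j,T}$ proportional to $W_T=\sum_le^{-cf_{\theta_l}/T}$.

**Step 3:** To draw a sample at a temperature $T\in[2^{-j},1]$, repeat the following trial until it succeeds. Choose $l$ uniformly and call Lemma 1(b) with $\theta_l$ and $T/c$. If a point $x$ is returned, accept it with probability $e^{(H(x)-\bar H)/T-1}/W_T(x)$.

**Step 4:** Increase $j$ by one and go to Step 1.

A run halts if one of its steps cannot be carried out. A parameter string is encoded by finitely many integers, and Steps 1 and 2 are deterministic.

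## 3 UNIFORM EFFICIENCY OF AMAS

We impose two conditions on the objective. The first is the structural one. The second excludes lower-dimensional pieces, which a Boltzmann density cannot see.

**Assumptions:**

**A1.** *There are a semialgebraic function $F:Q\to[0,1]$ and an integer $K\ge2$ such that $F\le\Delta\le KF$.*

**A2.** *For every $t>0$, the set $S_t=\{x\in Q:F(x)<t\}$ is contained in the closure of its interior.*

Our main result is as follows.

**Theorem 2.** *If A1 and A2 hold, then there are a parameter string and a constant $C$ such that AMAS never halts and, for every $j\ge1$ and $T\in[2^{-j},1]$:*

*(a) Steps 1 and 2 of stage $j$ use at most $C$ evaluations and operations;*

*(b) $g_T\le Cq_{j,T}$ everywhere on $Q$;*

*(c) Step 3 returns an exact sample from $g_T$ after at most $C$ evaluations and operations in expectation.*

Thus AAS can be run exactly, at bounded expected cost per iteration, under any cooling schedule in $(0,1]$ whose successive ratios are bounded below. Part (b) also bounds the Kullback–Leibler divergence from $g_T$ to the surrogate, the quantity that MARS seeks to minimize, by $\ln C$ at every temperature. The sampling step of pure adaptive search is covered as well.

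**Corollary 3.** *In the setting of Theorem 2, let a level $y$ with $0<H^*-y\le1$ be given. After $O(1+\ln(1/(H^*-y)))$ stages, exact uniform samples from $\{H>y\}$ can be drawn at an expected cost bounded independently of $y$.*

Exactness requires some prior knowledge, since finitely many evaluations cannot exclude a narrow, high peak. A uniformly good surrogate requires none.

**Theorem 4.** *There is a deterministic algorithm that, given only $n$ and a budget $M$, makes at most $M$ evaluations and returns densities $\hat q_{M,T}$, $0<T\le1$, with the following property. For each $H$ satisfying A1 and A2 there is a constant $C$ such that*

$$g_T\le C\hat q_{M,T}\qquad\text{whenever }M\ge C\big(1+\ln(1/T)\big).$$

Under such a bound, the independence Metropolis sampler is within $(1-1/C)^i$ of $g_T$ in total variation after $i$ steps (Mengersen and Tweedie 1996). A sample with error $\delta$ therefore costs $O(\ln(1/\delta))$ further evaluations, whatever the temperature.

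The proofs use three lemmas. Call a semialgebraic function from a unit cube to $[0,1]$ *admissible* if its infimum is zero and it satisfies A2. The function $F$ above is admissible. A *unit* is an analytic function without zeros.

**Lemma 5.** *Let $F$ be admissible and $\mathcal S=\mathcal S(F)$. There are a polynomial $g(x,t)$ vanishing on the boundary of $\mathcal S$ and finitely many semialgebraic maps $\pi_b$, analytic near $[0,1]^{n+1}$, such that:*

*(a) each $\pi_b$ maps the open cube diffeomorphically onto a subset of $\mathcal S$, and the images of the closed cubes cover $\mathcal S$;*

*(b) on the closed cube, $t\circ\pi_b$ and $\det D\pi_b$ are units times monomials $u^{a_b}$ and $u^{h_b}$, and $g\circ\pi_b$ is also a unit times a monomial;*

*(c) for each coordinate $u_l$ there are nonzero polynomials $R,R'$ with $R'\circ\pi_b=u_l\,(R\circ\pi_b)$;*

*(d) some $a_b$ is nonzero, and $Z_F\asymp\zeta$, with $\zeta$ given by (2).*

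**Proof.** Let $g$ be the product of $t$ and the nonzero polynomials that describe $\mathcal S$. Then $\mathcal S^\circ=\mathcal S\setminus\{g=0\}$ is a union of components of $\{g\ne0\}$. It is dense in $\mathcal S$, because by A2 each $(x,t)\in\mathcal S$ lies in the closure of the open set $\operatorname{int}S_t\times(t,2)\subseteq\mathcal S$.

We use the resolution theorem of Hironaka (1964); see also Kollár (2007). It gives a smooth variety over $\mathbb R$ and a projective birational morphism $\pi$ from it to affine $(n+1)$-space. The morphism is an isomorphism over $\{g\ne0\}$, and $g\circ\pi$ has simple normal crossings. Thus each real point has local coordinates $u$, given by regular functions, in which $g\circ\pi$ is a unit times a monomial. The same holds for $t\circ\pi$ and the Jacobian, whose divisors are supported on that of $g\circ\pi$. Birationality gives (c).

The map $\pi$ is proper on real points, so finitely many small open coordinate cubes cover $\pi^{-1}(\overline{\mathcal S})$. Each open orthant of such a cube maps into $\mathcal S^\circ$ or into its complement. Keep those of the first kind and rescale them. The images of their closures form a closed set containing $\mathcal S^\circ$, and hence $\mathcal S$. This proves (a) and (b).

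Some $a_b$ is nonzero because $\inf F=0$. For $T\le1$ we have $\int_{\mathcal S}e^{-t/T}\asymp TZ_F(T)$. A change of variables and Lemma 1(a) give $Z_F\asymp\zeta$ for small $T$. For the remaining $T$, both sides are of order one. □

**Lemma 6.** *For every admissible $F$ there are a model and a point $\theta^*\in\Theta$ such that $f_{\theta^*}\le F$ and the function $\zeta$ of the model satisfies $\zeta\asymp Z_F$.*

**Proof.** By Lemma 5(d), there is an integer $\lambda\ge1$ with $Z_F(T)\ge T^\lambda/C$ for $T\le1$. Put

$$f(x)=\inf_{y\in Q}\{F(y)+\|x-y\|^{1/\lambda}\}.$$

Then $0\le f\le F$ and $|f(x)-f(x')|\le\|x-x'\|^{1/\lambda}$, so $f$ is admissible. The set $\{f<t\}$ lies in the $t^\lambda$-neighborhood of $S_t$. By F3, its volume is at most $\operatorname{vol}S_t+Ct^\lambda$. Integrating against $T^{-1}e^{-t/T}dt$ gives $Z_F\le Z_f\le Z_F+CT^\lambda$. Hence $Z_f\asymp Z_F$, the case $T\ge1$ being trivial. Apply Lemma 5 to $f$. The resulting exponents satisfy $\zeta\asymp Z_F$.

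The function $f$ and its charts are described by finitely many real coefficients. Let $\theta^*\in\mathbb R^p$ be a transcendence basis over $\mathbb Q$ of the field they generate, after adjoining one transcendental number if necessary. Every coefficient is a specified real root of a polynomial over $\mathbb Q(\theta^*)$. Hence there are formulas over $\mathbb Q$, with a free variable $\theta$, that define $f$ and its charts at $\theta=\theta^*$. Denote what they define by $f_\theta$ and $\pi_{b,\theta}$.

No nonzero rational polynomial vanishes at $\theta^*$. By F1, *every first-order property over $\mathbb Q$ that holds at $\theta^*$ therefore holds in a neighborhood of $\theta^*$.* This applies to the statement that $f_\theta$ maps $Q$ to $[0,1]$ with the above Hölder bound. It also applies to the chart requirements of Definition 1, for a suitable integer $C_0$.

It remains to obtain continuity in $\theta$. For rational $x$, apply the same principle to inequalities $a<f_\theta(x)<a'$ with rational $a,a'$. It shows that $\theta\mapsto f_\theta(x)$ is continuous at $\theta^*$. By the common Hölder bound, $\theta\mapsto f_\theta$ is continuous at $\theta^*$ in the supremum norm. This is again a first-order property, so it holds near $\theta^*$. Restrict to a small rational cube containing $\theta^*$ and rescale it to $[0,1]^p$. □

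The third lemma turns informative data into a short list of models.

**Lemma 7.** *Fix a model, $0\le d\le p$, and positive integers $\ell$ and $1/c$. There are $L$ and $\mu$ such that, whenever $j\ge1$ and $\rho_{d+1}(\mathbf x,\mathbf v)<2^{-\mu j}$, some $\theta_1,\dots,\theta_L$ satisfy (5).*

**Proof.** Let $r=2^{-\mu j}$ and $A=A(\mathbf x,\mathbf v,c)$. For large $\mu$ we have $r\le c$, so $A\subseteq A(\mathbf x,\mathbf v,r)$. No projection of $A$ onto $d+1$ coordinates contains a closed cube of side $r$. By F3, each such projection has volume at most $Cr$. Here and below, $C$ does not depend on $\mathbf x$, $\mathbf v$ or $\mu$.

Fix a set $I$ of $d$ coordinates. For $a\in[0,1]^I$, let $A_a$ be the fiber of $A$ over $a$. Call $a$ *good* if the projection of $A_a$ onto each coordinate outside $I$ has measure less than $\sqrt r$. By Fubini's theorem, the points that are not good have measure at most $C\sqrt r$. (For $d=0$ the base is a single point of measure one. For $d=p$ every point is good.)

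Divide $[0,1]^I$ into cells of side $c/2$. For large $\mu$ we have $C\sqrt r<(c/2)^d$, so we can choose a good point in each cell. By F3, each coordinate projection of a good fiber consists of at most $C$ intervals, each shorter than $\sqrt r$. The fiber is therefore within distance $\sqrt r$ of at most $C^p$ points of $\Theta$. List these points for all cells and all $I$. Their number is bounded by a constant $L$, and we pad the list to that length.

Suppose that the premise of (5) holds. Then some $d$-coordinate projection of $\{\theta\in A:cf_\theta(x)\le v\}$ contains a cube of side $c$. That cube contains a cell, and hence a chosen good point. Thus some $\theta$ with $cf_\theta(x)\le v$ lies within $\sqrt r$ of a listed $\theta_l$. By F2, $cf_{\theta_l}(x)\le v+Cr^{\alpha}$ for a fixed $\alpha>0$. For large $\mu$, the last term is at most $2^{-j}$ for every $j\ge1$. □

We also need the following property of the root search, which is proved in Section 4.

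**Theorem 8.** *For every admissible function, with sublevel sets $S_t$, there are integers $k,m\ge1$ such that for every $K'\ge1$ one can choose $N$ and $t_0\le1/(2K')$ with the following property. Suppose that, at each level $t$ at which $\Lambda$ meets $S_t$, the acceptance rule accepts every candidate whose closed $t^m$-ball lies in $S_t$, and accepts no candidate outside $S_{K't}$. Then the root search never halts, and $\Lambda$ meets $S_t$ at every level.*

**Proof of Theorem 2:**

[i] *Choice of parameters.* Take the model of Lemma 6. Write $F(\mathbf x)=(F(x_1),\dots,F(x_\ell))$ and

$$\delta_{d,\ell}=\inf_{\mathbf x\in Q^\ell}\rho_d(\mathbf x,F(\mathbf x)).$$

Since $f_{\theta^*}\le F$, we have $\delta_{0,\ell}=1$. Also $\delta_{p+1,\ell}=0$. Let $d$ be the largest index such that $\delta_{d,\ell}>0$ for every $\ell$. We can then choose positive integers $\ell$ and $1/c$ with

$$\delta_{d+1,\ell}=0,\qquad\delta_{d,\ell+1}\ge c.\tag{6}$$

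Take $K$ from A1, and $L$ and $\mu$ from Lemma 7.

[ii] *The first search.* Apply Theorem 8 to $F$ with $K'=2K$. Points of $S_t$ satisfy $\Delta<Kt<1$, and hence $H>H^*-Kt$, so they are accepted. If $\Lambda$ meets $S_t$, every accepted point has $F\le H^*-H<2Kt$. The hypothesis of Theorem 8 therefore holds, and at every level

$$H^*\le\bar H\le H^*+Kt.\tag{7}$$

[iii] *The second search.* Define $\Phi(\mathbf x,s)=\rho_{d+1}(\mathbf x,F(\mathbf x)+s)$, where $s$ is added to each entry. This function is semialgebraic, and its infimum is zero by (6).

To verify A2 for $\Phi$, let $\Phi(\mathbf x,s)<r$. By upper semicontinuity and monotonicity, there is an $\varepsilon>0$ such that $\rho_{d+1}(\mathbf x',\mathbf v')<r$ whenever $\|\mathbf x'-\mathbf x\|<\varepsilon$ and $\mathbf v'\le F(\mathbf x)+s+2\varepsilon$. Consider the points $(\mathbf x',s')$ at distance less than $\varepsilon$ from $(\mathbf x,s)$ with $0<s'<1$ and $x_i'\in\operatorname{int}S_{F(x_i)+\varepsilon}$ for all $i$. They form an open subset of $\{\Phi<r\}$, and by A2 its closure contains $(\mathbf x,s)$. So $\Phi$ is admissible.

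Apply Theorem 8 to $\Phi$ with $K'=K$, and use its $m$ in (4). If $s\ge r^m$, then A1 and (7) give

$$F(x_i)+s\le v_i\le KF(x_i)+2s\le K(F(x_i)+s).$$

By (3), it follows that $\Phi\le\rho_{d+1}(\mathbf x,\mathbf v)\le K\Phi$. A candidate whose closed $r^m$-ball lies in $\{\Phi<r\}$ has $s\ge r^m$, because that set is contained in the cube. Such a candidate is thus accepted. Conversely, every accepted candidate has $\Phi<Kr$. Hence the second search never halts.

At stage $j$, Step 1 therefore yields $\mathbf v\ge F(\mathbf x)$ and $\rho_{d+1}(\mathbf x,\mathbf v)<2^{-\mu j}$, with $0\le\bar H-H^*\le2^{-j}$. Step 2 is possible by Lemma 7. Each stage advances each search by a bounded number of levels, each level has a bounded number of candidates, and all decisions are fixed semialgebraic functions over $\mathbb Q$ of the data. This proves (a).

[iv] *Domination and sampling.* By (6) and monotonicity, the premise of (5) holds with $v=F(x)$ for **every** $x\in Q$. Hence $c\min_lf_{\theta_l}\le F+2^{-j}\le H^*-H+T$, and so

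$$e^{(H-H^*)/T}\le e\,W_T.\tag{8}$$

Let $Z(T)=\int_Qe^{(H-H^*)/T}dx$. By A1, $Z_F(T/K)-e^{-1/T}\le Z(T)\le Z_F(T)$. Lemma 6 and (2) give $Z\asymp\zeta$ for small $T$, and monotonicity of $Z$ extends this to $(0,1]$. By Lemma 1,

$$\int_QW_T\,dx\le LC_1\zeta(T/c)\le CZ(T).$$

Together with (8), this proves (b).

The acceptance probability in Step 3 is at most one by (7) and (8). A trial succeeds at $x$ with density

$$\frac{e^{(H(x)-\bar H)/T-1}}{LC_1\zeta(T/c)}.$$

This is proportional to $g_T(x)$, and its integral is at least $e^{-2}Z(T)/(LC_1\zeta(T/c))\ge1/C$. This proves (c). □

**Proof of Corollary 3:** Let $t=H^*-y$. Stop at the first stage $j$ at which $T:=(\bar H-y)/2\ge2^{-j}$. This happens no later than the first $j$ with $2^{-j}\le t/2$, and it gives $T\le t\le2T$. Draw $x$ from $g_T$, and if $H(x)>y$, keep it with probability $e^{-(H(x)-y)/T}$. The result is uniform on $\{H>y\}$, and the success probability is at least $e^{-2}\operatorname{vol}\{H>y\}/Z(T)$. For $0<\varepsilon\le1/2$,

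$$Z(\varepsilon t)\le\operatorname{vol}\{H>y\}+e^{-1/(2\varepsilon)}Z(2\varepsilon t).$$

Since $Z(2s)\le CZ(s)$, a small fixed $\varepsilon$ gives $\operatorname{vol}\{H>y\}\ge Z(\varepsilon t)/2\ge Z(T)/C$. □

**Proof of Theorem 4:** The requirements of Definition 1 are first-order sentences, so the parameter strings can be listed effectively. Run AMAS with the $a$th string, omitting Step 3, for at most $\lfloor2^{-a}M\rfloor$ evaluations. Only finitely many runs start. Let $q^{(a)}_T$ be the surrogate from the last completed stage of run $a$, or the uniform density if there is none. Return $\hat q_{M,T}=\sum_{a\ge1}2^{-a}q^{(a)}_T$.

If $a$ indexes the string of Theorem 2 and $M\ge C(1+\ln(1/T))$, then run $a$ completes a stage with $2^{-j}\le T$. Hence $g_T\le Cq^{(a)}_T\le2^aC\hat q_{M,T}$. □

## 4 CONVERGENCE OF THE ROOT SEARCH

The sets $S_t$ may become arbitrarily thin and curved. The next lemma shows that, in a suitable polynomial basis, the task of finding well-spread points in them does not become harder as $t\to0$.

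**Lemma 9.** *Let $F$ be admissible. There are integers $k,m\ge1$, constants $t_1,\eta,C_2>0$ and $\gamma\ge0$, matrices $G_1^*,\dots,G_D^*\in\mathbb R^{n\times D}$, and matrices $M_t$ with $\det M_t=t^{-\gamma}$, such that $\Psi_t=M_t\Gamma$ satisfies the following for $0<t\le t_1$.*

*(a) $\|\Psi_t\|\le C_2R^\gamma$ on $S_{Rt}$ whenever $1\le R\le1/t$.*

*(b) If $\|G_i-G_i^*\|\le\eta$ for each $i$, then the systems $G_i\Psi_t(x)=0$ have nonsingular roots $z_i$ whose closed $t^m$-balls lie in $S_t$ and which satisfy $|\det[\Psi_t(z_1),\dots,\Psi_t(z_D)]|\ge1/C_2$.*

**Proof.** Take the charts of Lemma 5. Let $\nu$ be a common multiple of the positive entries of all the $a_b$, and put $\tau=t^{1/\nu}$. We regard the elements of $\mathcal R=\mathbb R[x,\tau,\tau^{-1}]$ as functions on $\mathcal S$.

[i] *Orders along faces.* A *face* is a pair $e=(b,i)$ with $a_{b,i}>0$. Let $w$ denote the $n$ coordinates other than $u_i$. Near the center of the facet $u_i=0$, the function $t^{1/a_{b,i}}$ equals $u_i$ times a positive unit. It can therefore replace $u_i$ as a coordinate, and it is a positive integer power of $\tau$. Hence there are a closed cube $U\subset(0,1)^n$ and a number $\tau_0>0$ such that the chart takes the form

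$$x=\phi_e(w,\tau),\qquad t=\tau^\nu,$$

with $\phi_e$ analytic near $U\times[0,\tau_0]$. For $\tau>0$, the map $\phi_e(\cdot,\tau)$ is a local diffeomorphism into $S_t$.

By Lemma 5(b), $|g|$ is at least a constant times a fixed power of $t$ at these points. Since $g$ is Lipschitz on bounded sets, there is an $m$ such that, for small $t$, $g(\cdot,t)$ has no zero in the closed $t^m$-ball about $\phi_e(w,\tau)$. That ball then lies in $S_t$.

For $P\in\mathcal R$, expand $P(\phi_e(w,\tau),\tau)$ in powers of $\tau$. Let $\operatorname{ord}_eP$ be the lowest exponent whose coefficient is not identically zero on $U$. It is finite for $P\ne0$, and $\operatorname{ord}_e(PP')=\operatorname{ord}_eP+\operatorname{ord}_eP'$. Put $\operatorname{ord}P=\min_e\operatorname{ord}_eP$.

[ii] *If $\operatorname{ord}P\ge0$, then $P$ is bounded on $\mathcal S$.* Write $P=\tau^{-r}P_0$ with $r\ge0$ and $P_0\in\mathbb R[x,\tau]$. In chart $b$, substitute $u_l=y_l^\nu$. Then $\tau$ is a unit times $y^{a_b}$, and $P_0$ is analytic in $y$ near the closed cube.

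If $a_{b,i}>0$, the hypothesis gives $P_0=O(y_i^{ra_{b,i}})$ near an open piece of the facet $y_i=0$. By analyticity, the $y_i$-derivatives of $P_0$ of order below $ra_{b,i}$ vanish on the whole facet. Taylor expansion now shows that $P_0/y^{ra_b}$ is analytic near every point of the closed cube. It is therefore bounded, and the charts cover $\mathcal S$.

[iii] *Choice of the degree.* Take a minimal set $\mathcal E$ of faces such that $\min_{e\in\mathcal E}\operatorname{ord}_e=\operatorname{ord}$ on all of $\mathcal R$. If $\operatorname{ord}P\ge0$, define a function on $\mathcal E\times U$ by

$$\bar P(e,w)=\lim_{\tau\to0}P(\phi_e(w,\tau),\tau).$$

Then $\bar P=0$ exactly when $\operatorname{ord}P\ge1$.

Fix $e\in\mathcal E$. By minimality, some nonzero $E\in\mathcal R$ has strictly smaller order along $e$ than along every other face in $\mathcal E$. After multiplication by a power of $\tau$, it has order zero along $e$ and positive order along the others. For each coordinate $w_l$, take $R,R'$ from Lemma 5(c). They have the same order along $e$. Multiply both by $\tau^{-\operatorname{ord}_eR}$ and by a high power of $E$. This gives $R_{e,l},R'_{e,l}\in\mathcal R$ of nonnegative order such that

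$$\bar R'_{e,l}(e,w)=w_l\,\bar R_{e,l}(e,w),\qquad\bar R_{e,l}(e,\cdot)\not\equiv0.\tag{9}$$

Let $k\ge1$ bound the degrees in $x$ of these finitely many elements.

[iv] *Construction of the basis.* Start with $(P_1,\dots,P_D)^T=\Gamma$. Suppose that $\sum_lc_l\bar P_l=0$ for real numbers $c_l$ with some $c_i=1$. Replace $P_i$ by $\tau^{-1}\sum_lc_lP_l$, which still has nonnegative order. After $r$ replacements, $(P_1,\dots,P_D)^T=M_t\Gamma$, where $M_t$ has entries in $\mathbb R[\tau,\tau^{-1}]$ and determinant $\tau^{-r}$.

This process stops. To see why, fix a face $e$. Since $\phi_e(U,\tau_0)$ has nonempty interior, there are $w^1,\dots,w^D$ for which $\det[\Gamma(\phi_e(w^i,\tau))]_i$ is a nonzero analytic function of $\tau$. Its product with $\tau^{-r}$ is bounded, so $r$ cannot exceed its order of vanishing at zero.

At termination, $\bar P_1,\dots,\bar P_D$ are linearly independent. Put $\gamma=r/\nu$ and $\bar\Psi=(\bar P_1,\dots,\bar P_D)^T$. Any $P\in\mathcal R$ of degree at most $k$ in $x$ can be written as $\sum_lc_l(\tau)P_l$ with Laurent polynomials $c_l$. If $\operatorname{ord}P\ge0$, no negative power occurs in the $c_l$, since the lowest one would give a linear relation among the $\bar P_l$. Thus $\bar P=\sum_lc_l(0)\bar P_l$.

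[v] *Proof of (b).* The points $(e,w)$ with $w\in\operatorname{int}U$ and $\bar R_{e,l}(e,w)\ne0$ for all $l$ are dense in $\mathcal E\times U$. We can therefore choose $D$ of them, say $(e_i,w^i)$, at which the vectors $\bar\Psi$ are linearly independent. By [iv] and (9), there is a matrix $G_i^*$ with

$$G_i^*\bar\Psi(e_i,w)=\big(\bar R_{e_i,l}(e_i,w)\,(w_l-w^i_l)\big)_{l=1}^n.$$

This system has a nonsingular root at $w^i$. The map $(w,\tau,G)\mapsto G\Psi_t(\phi_{e_i}(w,\tau))$ extends analytically to $\tau=0$. By the implicit function theorem, it has a nonsingular root $w$ that tends to $w^i$ as $(\tau,G)\to(0,G_i^*)$. Put $z_i=\phi_{e_i}(w,\tau)$. By [i], this is a nonsingular root in $x$, and its $t^m$-ball lies in $S_t$. Since $\Psi_t(z_i)\to\bar\Psi(e_i,w^i)$, the determinant is bounded below when $t_1$ and $\eta$ are small.

[vi] *Proof of (a).* Take the points $z_i\in S_t\subseteq S_{Rt}$ from (b). The matrix $V=M_{Rt}M_t^{-1}$ maps $[\Psi_t(z_i)]_i$ to $[\Psi_{Rt}(z_i)]_i$. Both of these matrices are bounded by [ii], and the determinant of the first is bounded away from zero. Hence $\|V\|\le C$. Since $\det V=R^{-\gamma}$, Cramer's rule gives $\|V^{-1}\|\le CR^\gamma$. Finally, $\Psi_t=V^{-1}\Psi_{Rt}$, and $\Psi_{Rt}$ is bounded on $S_{Rt}$ by [ii]. □

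**Proof of Theorem 8:** Take $k,m$ from Lemma 9 and a rational $t_0\le\min\{t_1,1/(2K')\}$. We show by induction that the population selected at level $t$ satisfies

$$Y\subseteq S_{K't},\qquad|\det\Psi_t(Y)|\ge1/C_2.\tag{10}$$

Let $Y^-$ be the population on entering level $t$, and put $B=\Psi_t(Y^-)$. If (10) held at level $2t$, then Lemma 9(a) bounds $\|B\|$, and

$$|\det B|=2^\gamma|\det\Psi_{2t}(Y^-)|\ge1/C_2.$$

Hence $\|B\|,\|B^{-1}\|\le\kappa$ for a constant $\kappa$ independent of $t$ and $N$. Enlarge $\kappa$ so that this also holds for the initial lattice at level $t_0$.

Choose $N$ so large that the grid in Step 1 approximates every matrix of norm at most $\kappa\max_i\|G_i^*\|$ to within $\eta/\kappa$. For each $i$, some grid matrix $G$ then satisfies $\|GB^{-1}-G_i^*\|\le\eta$. Since $\Gamma(Y^-)^{-1}\Gamma(x)=B^{-1}\Psi_t(x)$, the set $\Lambda$ contains points $z_1,\dots,z_D$ as in Lemma 9(b).

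In particular, $\Lambda$ meets $S_t$. The rule therefore accepts all the $z_i$ and nothing outside $S_{K't}$. Maximizing $|\det\Gamma(Y)|$ is the same as maximizing $|\det\Psi_t(Y)|$, so (10) follows. □

## 5 EXAMPLES AND LOWER BOUNDS

We first illustrate the scope of the assumptions. Let $\mathbb X$ be semialgebraic and equal to the closure of its interior. Let $H=G(h_1,\dots,h_r)$ on $\mathbb X$, where $G:\mathbb R^r\to\mathbb R$ is continuous and semialgebraic. For instance, $G$ may be built from sums, products, maxima and absolute values.

(1) If the $h_i$ are polynomials, A1 and A2 hold with $F=\Delta$. The set of maximizers may have any dimension.

(2) Suppose that the $h_i$ are analytic near $\mathbb X$ and that $H$ has finitely many maximizers. Near each maximizer $x^*$, the Łojasiewicz inequality (Bierstone and Milman 1988) gives $H^*-H(x)\ge\|x-x^*\|^a/C$ for some $a$. By F2, replacing the $h_i$ by Taylor polynomials of high degree gives a semialgebraic $\tilde H$ with $|\tilde H-H|\le(H^*-H)/2$ on the feasible part of a small open ball. Put $F=\varepsilon\min\{H^*-\tilde H,1\}$ on these sets and $F=\varepsilon$ elsewhere. For small $\varepsilon$, A1 and A2 hold. After rescaling the box, this covers the trigonometric, Powell and Pintér test functions of Hu and Hu (2010).

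(3) The assumptions persist when the gap is multiplied by any measurable function lying between two positive constants. This can create local optima at every scale.

(4) Let $H=-(x_2-x_1^2)^2-x_1^8$ on $[-1,1]^2$. The substitution $x_1=T^{1/8}y_1$, $x_2=x_1^2+T^{1/2}y_2$ shows that $g_T$ has entropy $\frac58\ln T+O(1)$. Its coordinates are uncorrelated, with variances of orders $T^{1/4}$ and $T^{1/2}$. The normal density with the same moments thus has entropy $\frac38\ln T+O(1)$. Even the best normal surrogate therefore has Kullback–Leibler divergence $\frac14\ln(1/T)+O(1)$, whereas that of the AMAS surrogate stays bounded.

The following theorem shows that the logarithmic cost is optimal, that its constant must be exponential in $n$, and that A1 cannot be extended to all analytic $F$.

**Theorem 10.** *(a) Suppose that a randomized algorithm, given $T$, makes at most $16^n\ln(1/T)/40$ evaluations and returns a point. There is an $H$ satisfying A1 and A2, with $F=\|x-x^*\|$ and $K=128$, for which the total variation distance between the output and $g_T$ tends to one along a sequence $T\to0$.*

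*(b) Let $n=2$. Suppose that a deterministic algorithm, given $T$, makes $O(\ln(1/T))$ evaluations and returns a density $q_T$. There is an $H$ with $F\le\Delta\le4F$ for a real analytic $F$, such that $\operatorname{ess\,sup}g_T/q_T\to\infty$ along a sequence $T\to0$.*

*In each part, one $H$ can be chosen for any countable collection of such algorithms.*

**Proof.** In each part we construct a random $H$ for which the conclusion holds almost surely. This also gives the last assertion.

(a) Let $Q_0=Q$. Tile the concentric half-size cube of $Q_i$ by $16^n$ equal half-open cubes, and choose $Q_{i+1}$ uniformly among them. Let $x^*$ be the common point of the $Q_i$. Put $H=-32^{-i}$ on $Q_i\setminus Q_{i+1}$ and $H(x^*)=0$. Then $\|x-x^*\|\le\Delta\le128\|x-x^*\|$. For $T=32^{-J}/(nJ)$, the mass of $g_T$ outside $Q_J$ is at most $32^{nJ}e^{-31nJ}$, which tends to zero.

Count the output as a query. For large $J$ there are at most $M=\lfloor16^nJ/10\rfloor$ queries. Fix the algorithm's random choices. After each query, record the largest $i\le J$ such that $Q_i$ has been hit. Until $Q_J$ is hit, this nondecreasing sequence determines every query and answer. Indeed, a new record specifies its own answer, and all other answers follow from the cubes identified by the deepest earlier query.

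There are at most $\binom{M+J}{J}$ such sequences, and each one that reaches $J$ determines $Q_J$. The probability of hitting $Q_J$ is therefore at most

$$\binom{M+J}{J}16^{-nJ}\le\big(e(1+M/J)16^{-n}\big)^J\le2^{-J}.$$

This is summable, so for almost every $H$ the probability that the output lies in $Q_J$ tends to zero.

(b) Let $\varphi(u)=\frac12+\sum_{i\ge0}\xi_i8^{-i-1}u^i$, with $\xi_i$ independent and uniform on $[-1,1]$. Put $F=(x_2-\varphi(x_1))^2$. Let $H=-4^{-i}$ where $4^{-i-1}<F\le4^{-i}$, and $H=0$ where $F=0$. Then $F\le\Delta\le4F$. For $T=4^{-J}$ and $J\ge2$, we have $g_T\ge2^J/6$ on the tube $|x_2-\varphi(x_1)|\le2^{-J}$.

Fix a density $q$. If $g_T\le Jq$ almost everywhere, then the set $\{q\ge2^J/(6J)\}$ contains almost all of the tube. This set has area at most $6J2^{-J}$. Let $r=\lceil\sqrt J\rceil$, divide $[0,1]$ into $2r$ equal intervals, and draw one uniform point of the tube above every second interval.

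The abscissae of these $r$ points are separated by at least $1/(2r)$. Condition on the $\xi_i$ with $i\ge r$. The Vandermonde formula then shows that the joint density of the points, averaged over $\varphi$, is at most $(2r)^r(16r)^{r^2}$. Hence

$$P(g_T\le Jq\text{ a.e.})\le(2r)^r(16r)^{r^2}(6J2^{-J})^r\le2^{-J^{3/2}+O(J\ln J)}.$$

Restrict the algorithm's decision tree to answers $-4^{-i}$ with $i\le J^2$. The restricted tree has $2^{O(J\ln J)}$ nodes. A fixed query receives any other answer with probability at most $4\cdot2^{-J^2}$. A union bound over the queries and output densities in this tree shows that $P(g_T\le Jq_T\text{ a.e.})$ is summable in $J$. The Borel–Cantelli lemma completes the proof. □

## 6 CONCLUSIONS

We have shown that a surrogate learned from function values can follow the Boltzmann distributions to zero temperature whenever the capped optimality gap is comparable to a semialgebraic function satisfying A2. A logarithmic number of evaluations keeps the density ratio bounded, and this order is optimal. With a finite, objective-dependent parameter string, the sampling step of AAS can be carried out exactly at bounded expected cost. The construction is not practical as it stands: its constants are not explicit, they can be very large, and operations are counted in exact real arithmetic. Finding explicit constants for useful subclasses is the natural next problem.
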